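# THE MOST EVEN HEMISPHERE PROBLEM

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $n$ points on the unit sphere of $\mathbb R^d$ carry integer weights between $1$ and $W$. We compare the least weight difference $h$ between two opposite hemispheres with the least difference $\delta$ over all partitions of the points into two parts, and obtain two results:

(i) For points in general position and $d\ge2$, we have $h\le\max\{\delta,\ W-\lfloor (d-1)/2\rfloor\}$. In particular $h=\delta$ once $d\ge 2W-1$. For every $2\le d\le 2W-2$ the bound is attained by sets with $\delta\le1$. A hemisphere meeting the bound can be found with $O(nd+d^3)+W^{O(1)}$ arithmetic operations.

(ii) When $d$ is part of the input, deciding whether $h=0$ is NP-hard for points in general position with $d\ge 2W-W^{\varepsilon}$, for any fixed $\varepsilon>0$. Without general position it is NP-complete already for $W=2$.

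## 1. Introduction

Suppose that a finite set of weighted points on a sphere is to be divided into two parts of nearly equal weight, and that no point may be shared. How much is lost if the parts must lie in opposite hemispheres?

The question is suggested by the last section of Johnson and Preparata's paper on densest hemispheres [1]. They extend their algorithms to weighted points, and then ask for a way of finding the hemisphere that divides a set most equally. In their political interpretation a point is a position on $d$ issues, and its weight is the size of the bloc of voters holding it. Our question is then how many issues it takes before some proposal divides the electorate as evenly as the bloc sizes allow.

As in [1], we work with vectors. Let $K$ be a set of $n$ nonzero vectors of $\mathbb R^d$, rational whenever computation is concerned, and let $w:K\to\{1,\dots,W\}$. Call $x\in\mathbb R^d$ *admissible* if $x\cdot P\neq0$ for all $P\in K$, and put
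$$B(x)=\sum_{P\in K}w(P)\,\mathrm{sgn}(x\cdot P).$$
We wish to compare two problems.

**EVEN HEMISPHERE:** Find an admissible $x$ minimizing $|B(x)|$. The minimum is $h(K)$.

**EVEN PARTITION:** Find signs minimizing $|\sum_{P\in K}\pm w(P)|$. The minimum is $\delta(K)$.

Clearly $\delta(K)\le h(K)$, and both have the parity of the total weight. Call $K$ *$\ell$-independent* if any $\ell$ or fewer of its members are linearly independent. *General position* means $d$-independence. Our main result is the following.

**Theorem 1.** *If $K$ is $\ell$-independent and $\ell\ge2$, then*
$$h(K)\le\max\{\delta(K),\ W-\lfloor(\ell-1)/2\rfloor\}.\tag{1}$$
*In particular, $h(K)=\delta(K)$ if also $\ell\ge2W-1$. For $2\le\ell\le2W-2$ there are arbitrarily large sets in general position in $\mathbb Q^\ell$ with $\delta(K)\le1$ and $h(K)=W-\lfloor(\ell-1)/2\rfloor$.*

Thus every two dimensions remove one unit of worst-case imbalance, until the positions of the points cease to matter. Theorem 1 is proved in Section 3. In Section 4 we find a hemisphere satisfying (1), for points in general position, in time linear in $n$.

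In fixed dimension all hemispheres can be examined in polynomial time [2]. Hence, for fixed $W$ and points in general position, EVEN HEMISPHERE is solvable in polynomial time with $d$ part of the input. Section 2 shows that the problem is NP-hard for $W=2$ without general position. It also shows that, when $W$ varies, the problem is NP-hard in general position slightly below $d=2W-1$.

The nearest geometric results concern ham-sandwich cuts [3], for which Bose and Langerman [4] give a weighted algorithm in the plane. Such cuts leave the points on the hyperplane unassigned. Assigning them gives $h\le W$, which is the case $\ell=2$ of (1). The device of moving a hyperplane off a few points to obtain exact counts is standard; see [5, 6]. We know of no earlier bound for weighted points that improves with the dimension.

On the arithmetic side, $2W-1$ is the greatest length of a minimal zero-sum sequence of integers in $[-W,W]$, for $W\ge2$, by a theorem of Lambert [7]. Related balancing and proximity arguments [8, 9] repair a nearly even partition by moving $O(W)$ items. The items to be moved depend on the partition, whereas we must place them on the hyperplane before the partition is known. Lemma 3.1 supplies one set of items, of optimal size, that repairs every nearly even partition of the others. Setting aside items with well-structured subset sums is an idea from work on dense subset sums [10, 11], and our proof also borrows the balancing idea of [7, 8].

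## 2. NP-hardness of the EVEN HEMISPHERE problem

We consider the following feasibility question.

**EVEN SPLIT:** Given $K\subset\mathbb Q^d$ and weights in unary, is $h(K)=0$?

It belongs to NP, since one can guess the signs and test them by linear programming.

**Theorem 2.** *(a) For every fixed $W\ge2$, EVEN SPLIT is NP-complete for $W$-independent sets with weights in $\{1,W\}$.*

*(b) For every fixed $\varepsilon>0$, it is NP-hard for sets in general position with weights in $\{W-1,W\}$ and $d\ge2W-W^\varepsilon$, where $W$ is part of the input.*

We describe a point $P$ by the linear form $x\mapsto x\cdot P$. Points of weight $W$ are *heavy* and the others are *light*. For admissible $x$, let $\alpha$ and $\beta$ be the sums of the signs of the light and heavy forms, respectively. Both problems from which we reduce are NP-complete by [12].

*Proof of (a).* Take an instance of FEEDBACK ARC SET: a loopless digraph and a bound $k$ less than its number of arcs. Replace each arc by a directed path of $W+1$ arcs. This preserves the size of a smallest feedback arc set. The new digraph has $m>2k$ arcs, and its underlying graph has no cycle of length at most $W$.

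Use a coordinate $y_u$ for each vertex, and further coordinates $z_1,\dots,z_W$. Put $q=m-2k-1$. The light forms, of weight $1$, are $z_1,\dots,z_W$. The heavy forms are $y_u-y_v$ for each arc $u\to v$, and
$$z_1+\lambda z_2+\dots+\lambda^{W-1}z_W,\qquad\lambda=1,\dots,q.$$
Any $W$ arc forms are independent because their arcs form a forest. Any $W$ forms in $z$ are independent because a Vandermonde matrix with distinct positive nodes has no zero minor. So the set is $W$-independent.

We have $B=\alpha+W\beta$ and $|\alpha|\le W$, and $\beta$ is odd because $m+q$ is odd. Up to negating $x$, therefore, $B=0$ means $\alpha=W$ and $\beta=-1$. If $\alpha=W$ and exactly $p$ arc forms are positive, then $\beta=q+2p-m=2(p-k)-1$. Hence $h=0$ exactly when some ordering of the vertices has $k$ backward arcs.

Those arcs form a feedback arc set. Conversely, a feedback arc set of size at most $k$ gives an ordering with at most $k$ backward arcs, and its reverse has more than $k$. Pass from one to the other by adjacent transpositions. The count changes by at most one at each step, so it takes the value $k$. □

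*Proof of (b).* Take an instance of VERTEX COVER with vertices $1,\dots,N$, with $m$ edges, and with bound $1\le k\le N$. Put
$$L=m+4k+3,\quad W=(L+N)^{\lceil1/\varepsilon\rceil},\quad b=W-1+2k,\quad C=3b^{2k+1}+W.$$
The coordinates are $t,\ y_1,\dots,y_b,\ z_1,\dots,z_{W-L}$, so that $d=2W+2k-L\ge2W-W^\varepsilon$. The heavy forms are $y_1,\dots,y_b$. There are exactly $W$ light forms, each of weight $W-1$:

- $y_u+y_v-t$ for each edge $uv$;
- $Ct\pm\sum_{j=1}^b j^iy_j$ for $0\le i\le2k$;
- $Ct-\sum_j z_j$, and $z_1,\dots,z_{W-L}$.

**Claim 1.** *A choice of signs has weighted sum zero if and only if, up to negation, all light forms and exactly $k$ heavy forms are positive.*

If $(W-1)\alpha+W\beta=0$, then $W$ divides $\alpha$. The number of forms is odd, which excludes $\alpha=\beta=0$. So $(\alpha,\beta)=\pm(W,1-W)$, and this is the stated condition. □

**Claim 2.** *If there is a vertex cover of size at most $k$, such a choice of signs is realized by an admissible integer vector with entries in $[-3,3]$.*

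Enlarge the cover to size $k$. Put $y_j=3$ on the cover and $y_j=-1$ elsewhere, and put $t=z_j=1$ for all $j$. □

**Claim 3.** *If there is no such cover, then $x=0$ is the only vector at which all light forms are nonnegative and at most $k$ heavy forms are positive.*

Let $F=\{j:y_j>0\}$. The second group of light forms gives $t\ge0$. If $t>0$, then $F$ meets every edge, which is impossible. So $t=0$, and hence $z=0$ and $\sum_j j^iy_j=0$ for $0\le i\le2k$.

As in the usual argument for cyclic polytopes [13], take $p(s)=\prod_{f\in F}((s-f)^2-\frac14)$. It has degree at most $2k$, is negative on $F$, and is positive at all other integers. The sum $\sum_jp(j)y_j$ vanishes and has no positive term. Thus $y=0$. □

To obtain general position we use the perturbation of [14]. Number the points $P_1,\dots,P_n$ and replace $P_j$ by $P_j+\eta(1,j,\dots,j^{d-1})$. Here $\eta=2^{-M}$, and $M$ is a sufficiently large polynomial in the input size.

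The determinant of any $d$ new points is a polynomial in $\eta$ with integer coefficients of polynomial length. Its leading coefficient is a nonzero Vandermonde determinant. Cauchy's bound on nonzero roots shows that it does not vanish at our $\eta$. Also, the vector of Claim 2 keeps its signs once $3\eta dn^d<1$.

Finally, suppose there is no cover, and let $(\sigma_j)$ be signs as in Claim 1. On any facet of $[-1,1]^d$, minimize $\theta$ subject to $\sigma_j\,x\cdot P_j\ge-\theta$ for all the original points. The optimum is positive by Claim 3. By Cramer's rule it is at least $2^{-M'}$ for a polynomial $M'$ independent of the signs and the facet. If $\eta dn^d<2^{-M'}$, no vector realizes these signs on the perturbed points. The perturbed set therefore has $h=0$ exactly when the cover exists. □

## 3. An algorithm for finding even hemispheres

We shall hold a few points on the hyperplane, rotate it until the other points are nearly balanced, and then tilt it to send each held point to the side we choose. The difficulty lies in selecting the held points, and this is an arithmetic problem.

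For a multiset $X$ of positive integers, let $\Sigma(X)$ be the set of its *signed sums* $\sum_{c\in X}\pm c$, with $\Sigma(\emptyset)=\{0\}$. Let $\delta(X)$ be the least absolute value in $\Sigma(X)$. We write $X+c$ for $X$ with one more copy of $c$.

**Lemma 3.1.** *Let $A$ be a multiset of integers in $[1,W]$ with sum $S$, and let $D\ge1$ be an integer. There is $T\subseteq A$ with $|T|\le D-1$ such that, for every $r\in\Sigma(A\setminus T)$ with $|r|\le W$, some $t\in\Sigma(T)$ satisfies*
$$|r+t|\le\max\{\delta(A),\ W-\lfloor D/2\rfloor\}.$$

*Proof.* Let $\gamma$ be the largest integer of the parity of $S$ that does not exceed the right side. Then $\gamma\ge\delta(A)$ and $2(W-\gamma)-3\le D-1$. We shall achieve $|r+t|\le\gamma$.

Two cases are immediate.

(I) If $\gamma\ge W-1$, then $T=\emptyset$ works by parity.

(II) Suppose $\gamma=W-2$, so that $D\ge2$. If some $a\in A$ is less than $W$, take $T=\{a\}$. Then $\big||r|-a\big|\le W-1$, and parity improves this to $W-2$. Otherwise all elements equal $W$. Their number is even because $\delta(A)<W$, and $T=\emptyset$ works.

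From now on $0\le\gamma\le W-3$. For $T\subseteq A$ write $R=A\setminus T$ and
$$E(T)=\{t+g:\ t\in\Sigma(T),\ g\in\{-\gamma,-\gamma+2,\dots,\gamma\}\}.$$
This set is symmetric about $0$. All members of $E(T)$ and $\Sigma(R)$ have the same parity, and we call integers of that parity *proper* for $T$. It suffices to find $T$ with
$$\Sigma(R)\cap[-W,W]\subseteq E(T)\tag{2}$$
and $|T|\le2(W-\gamma)-3$. We use three definitions.

- $T$ is *full* if $E(T)$ contains every proper integer of $[-W,W]$. A full set satisfies (2).
- $T$ is *anchored* if $\Sigma(R)\cap E(T)\cap[-W,W]\ne\emptyset$.
- An integer $c\in[1,W]$ is a *period* of $T$ if
$$u\in E(T)\ \text{ and }\ 2-W\le u+2c\le2W-2\quad\Longrightarrow\quad u+2c\in E(T).\tag{3}$$

The empty set is anchored, since $\delta(A)\le\gamma$. Start with $T=\emptyset$ and apply the following rule as long as possible.

> If $T$ is not full, choose $c\in R$ such that $c$ is not a period of $T$ and $T+c$ is anchored. Move $c$ from $R$ to $T$.

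The final set $T$ is anchored. Claims 4 and 5 show that it satisfies (2), and Claims 6 and 7 bound its size.

**Claim 4.** *If the final set $T$ is not full, every element of $R$ is a period of $T$.*

We use this observation. Suppose a signing of $R$ has sum $r\in E(T)$ and gives the sign $\sigma$ to $c$. Then $r-\sigma c$ is a signed sum of the other elements of $R$, and it lies in $E(T+c)$. So $T+c$ is anchored whenever $|r-\sigma c|\le W$.

Suppose $b\in R$ is not a period. Since the rule no longer applies, $T+b$ is not anchored. Consider the signings of $R$ that make $b$ positive and have sum $r\in E(T)\cap[-W,W]$. One exists, because $T$ is anchored and all signs may be reversed. Choose one with $r$ largest. The observation gives $r-b<-W$, so
$$-W\le r\le b-W-1<0.$$
Some element $c$ therefore has the negative sign. As $|r+c|\le W$, the set $T+c$ is anchored, so $c$ must be a period. In particular $c\ne b$ as numbers, and $b+c\le2W-1$.

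Reverse the sign of $c$. The new sum $r'=r+2c$ satisfies
$$2-W\le r'\le(b+c)+(c-W)-1\le2W-2,$$
so $r'\in E(T)$ by (3). Moreover $r'-b\le2c-W-1<W$. Since $T+b$ is not anchored, the observation forces $r'-b<-W$. Thus $r<r'<0$, contrary to the choice of $r$. □

**Claim 5.** *If $T$ is anchored and every element of $R$ is a period of $T$, then (2) holds.*

This is clear if $R$ is empty. Otherwise let $m=\max R$. By (3) and symmetry, two proper integers of $[-W,W]$ that differ by $2m$ are both in $E(T)$ or both outside it. So on this interval the indicator of $E(T)$ is a function $\varphi$ of the proper residue modulo $2m$.

Let $c\in R$ with $c<m$, and let $J$ consist of the proper integers $u$ with $|u|<m+c$. Then $|J|\ge m+c-1$. If $\{a,a'\}=\{m,c\}$ and $u,u+2a\in J$, then
$$2-W\le a-a'+1\le u+2a\le m+c-1\le2W-2.$$
Hence $u\in E(T)$ implies $u+2a\in E(T)$. The converse follows from the symmetry of $J$ and $E(T)$. The indicator of $E(T)$, read along $J$, is thus a word with periods $m$ and $c$.

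The theorem of Fine and Wilf [15] states that a word with periods $m$ and $c$ and length at least $m+c-\gcd(m,c)$ has period $\gcd(m,c)$. Since $J$ represents every proper residue modulo $2m$, it follows that $\varphi(u+2c)=\varphi(u)$ for all proper $u$.

Reversing the sign of an element $c$ changes a signed sum by $2c$. So $\varphi$ is constant on $\Sigma(R)$, and the constant is $1$ because $T$ is anchored. □

To measure progress, take an integer $o\in[0,W]$ that is not proper for $T$. The *window* $I_o$ consists of the $2W-2$ proper integers $u$ with $|u-o|\le2W-3$. Every window contains all proper integers of $[2-W,2W-2]$, since for these $u-o$ is odd and has absolute value at most $2W-2$. Put
$$N(T)=\max_o|E(T)\cap I_o|\le2W-2.$$

**Claim 6.** *If $c$ is not a period of $T$, then $N(T+c)\ge N(T)+1$.*

Let $o$ attain $N(T)$. The translate of $E(T+c)$ by $c$ is $E(T)\cup(E(T)+2c)$. Since (3) fails, this set has more than $N(T)$ members in $I_o$. So $E(T+c)$ has more than $N(T)$ members within distance $2W-3$ of $o-c$. By symmetry the same holds for $|o-c|$, which lies in $[0,W]$ and is not proper for $T+c$. □

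**Claim 7.** *The final set has at most $2(W-\gamma)-3$ elements.*

Let $T_0,\dots,T_k$ be the successive sets, with $|T_i|=i$. Let $j\le k$ be largest such that, for all $i\le j$, the set $E(T_i)$ is a progression $\{-s_i,-s_i+2,\dots,s_i\}$. For these $i$ we have $s_i\ge\gamma+i$. If also $i<k$, then $T_i$ is not full, so $s_i\le W-2$.

If $j=k$, these inequalities give $k\le W-\gamma-1\le2(W-\gamma)-3$.

Suppose $j<k$. Put $s=s_j$, and let $c$ be the next element moved. Since $E(T_{j+1})$ is not a progression of difference $2$, the translates of $E(T_j)$ by $c$ and $-c$ are disjoint. So $E(T_{j+1})$ has $2s+2$ members, all in $[-c-s,c+s]$. Consider its window with $o\in\{0,1\}$.

If $c+s\le2W-3$, this window contains all $2s+2$ members. Otherwise $c=W$ and $s=W-2\ge\gamma+1$, and it contains $2s+1$ of them. In both cases $s\ge\gamma+j$ yields
$$N(T_{j+1})\ge(j+1)+2\gamma+1.$$
Claim 6 now gives $k+2\gamma+1\le N(T_k)\le2W-2$. This proves the claim and the lemma. □

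*Proof of Theorem 1.* If $n\le\ell$, the points are independent and every choice of signs is realized. Let $n>\ell$. Apply Lemma 3.1 to the weights with $D=\ell-1$, and regard $T$ as a subset of $K$.

Since $|T|\le\ell-2$, any two points of $R=K\setminus T$ define independent linear forms on $T^\perp$. They remain pairwise independent on a generic plane $\Pi\subseteq T^\perp$. Rotate $y$ through a half turn in $\Pi$, starting where none of these forms vanishes. The signed sum
$$r(y)=\sum_{P\in R}w(P)\,\mathrm{sgn}(y\cdot P)$$
passes from its initial value to the negative of that value. Only one sign changes at a time, so the steps have size at most $2W$. Hence $|r(y)|\le W$ at some $y$ where none of the forms vanishes.

Lemma 3.1 supplies signs $\sigma_P$ for $P\in T$ that complete this signing within the bound (1). Solve $z\cdot P=\sigma_P$ for $P\in T$. For small $\eta>0$ the vector $x=y+\eta z$ realizes all the chosen signs. This proves (1). If $\ell\ge2W-1$, then $h\le\max\{\delta,1\}$, and parity gives $h=\delta$.

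For the examples, let $1\le D\le2W-3$ and $\ell=D+1$. Choose any $a\ge W$ with $a\equiv\lfloor D/2\rfloor\pmod2$. Take the points
$$P_j=(1,j,\dots,j^D),\qquad1\le j\le2a+1,$$
with weight $W$ for odd $j$ and $W-1$ for even $j$. They are in general position. Define $\alpha$ and $\beta$ as in Section 2. Depending on the parity of $a$, an unrestricted signing can have $(\alpha,\beta)=(W,1-W)$ or $(W-1,2-W)$. These give weighted sums $0$ and $1$, so $\delta\le1$.

For admissible $x$, the sequence $x\cdot P_j$ changes sign at most $D$ times. Each run of equal signs contributes at most $1$ to $\alpha-\beta$, so $\alpha-\beta\le D+1$. The number $u=\alpha+\beta$ is odd, and after negating $x$ we may assume $u\ge1$. Then
$$B(x)=\left(W-\tfrac12\right)u-\tfrac12(\alpha-\beta)\ge W-1-\tfrac D2.\tag{4}$$
Also $B(x)\equiv W+a\equiv W-\lfloor D/2\rfloor\pmod2$. Therefore $B(x)\ge W-\lfloor D/2\rfloor$, and equality holds in (1). □

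The same examples show that the bound in Lemma 3.1 cannot be improved.

## 4. A linear-time implementation

Let $K$ be in general position in $\mathbb Q^d$, with $d\ge2$. We count arithmetic operations at unit cost and show that $O(nd+d^3)+W^{O(1)}$ of them suffice.

To select $T$, we need the sets $E(T)$ and $\Sigma(R)\cap[-W,W]$. The first involves fewer than $2W$ items. For the second, write a signed sum $r\in[-W,W]$ as $\sum_v v\alpha_v$, where $\alpha_v$ is the sum of the signs of the items of weight $v$. Choose the signing so that $\sum_v|\alpha_v|$ is least.

We cannot have both $\alpha_v\ge2W$ and $\alpha_u\le-2W$, since we could replace them by $\alpha_v-2u$ and $\alpha_u+2v$. So the terms of one sign total at most $2W^3$ in absolute value, and every $|\alpha_v|$ is at most $3W^3$. Any larger multiplicity in $R$ may therefore be reduced to $3W^3$ or $3W^3+1$, keeping its parity. After the weights have been counted, dynamic programming selects $T$, and later its signs, in $W^{O(1)}$ operations.

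For the rotation, suppose $n>d$ and enlarge $T$ arbitrarily to a set $T'$ of $d-2$ points. Then $\Pi=(T')^\perp$ is a plane, and the other points vanish on distinct lines of $\Pi$. These lines can be computed in $O(nd+d^3)$ operations.

Maintain an arc of directions, initially a half turn, such that the signed sum over $K\setminus T'$ is nonnegative at one end and nonpositive at the other. Find the median line crossing the arc by linear-time selection [16]. Evaluate the sum just beyond it, using only the lines crossing the arc, and retain a half with the same property. Directions are compared by $2\times2$ determinants. After $O(n)$ operations in all, one line remains, and at one end $y$ of the arc the sum has absolute value at most $W$. If $n\le d$, take instead $T'=K$ and $y=0$.

Now sign the points of $T'\setminus T$ one at a time, each against the sign of the current sum. This keeps the sum in $[-W,W]$. Complete the signing on $T$ by Lemma 3.1, and solve $z\cdot P=\sigma_P$ for $P\in T'$. Output $y+\eta z$, where
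$$\eta=\frac{\min_{P\notin T'}|y\cdot P|}{1+\max_{P\notin T'}|z\cdot P|},$$
or $\eta=1$ if $T'=K$. This gives the stated operation count. When $d\ge2W-1$, the output is an optimal hemisphere and the count is $O(nd)+d^{O(1)}$.

## 5. Closing remarks

Theorem 1 also applies to affine hyperplanes. For points $Q\in\mathbb R^D$ in general position, pass to the vectors $(1,Q)$. Some hyperplane then has imbalance at most $\max\{\delta,W-\lfloor D/2\rfloor\}$, and our examples show that this is best possible. Placing the points on the moment curve, as in necklace splitting [3], gives the same bound for a row of indivisible items shared between two people with at most $D$ cuts.

Because the held points are chosen in advance, the method extends to several sets at once.

**Theorem 3.** *Let $K_1,\dots,K_m$ be disjoint sets whose union is $\ell$-independent, and let $K_i$ have integer weights in $[1,W_i]$. Let $D_i\ge1$ be integers with $\sum_iD_i\le\ell-1$. Then a single admissible $x$ divides each $K_i$ with imbalance at most $\max\{\delta(K_i),\ W_i-\lfloor D_i/2\rfloor\}$.*

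*Proof.* We may assume that there are more than $\ell$ points. Choose $T_i\subseteq K_i$ by Lemma 3.1, and put $R_i=K_i\setminus T_i$ and $T=\bigcup_iT_i$. Then $|T|\le\ell-1-m$. On a generic $(m+1)$-dimensional subspace of $T^\perp$, any $m+1$ of the remaining points define independent forms.

By the Borsuk–Ulam theorem [3], the $m$ odd continuous functions
$$y\mapsto\sum_{P\in R_i}w(P)\tanh(\lambda\,y\cdot P)$$
have a common zero on the unit sphere of this subspace. Let $y$ be a limit point of such zeros as $\lambda\to\infty$, and let $Z_i=\{P\in R_i:y\cdot P=0\}$. The signed sum that $y$ gives to $R_i\setminus Z_i$ is at most the weight of $Z_i$ in absolute value. Switching the signs on $Z_i$ one at a time from negative to positive therefore produces a signed sum of $R_i$ in $[-W_i,W_i]$. Complete it on $T_i$ by Lemma 3.1.

The sets $Z_i$ have at most $m$ points in all, so $T\cup\bigcup_iZ_i$ is independent. A small perturbation of $y$ realizes all the chosen signs. □

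In particular, $m$ weighted sets whose union is in general position in affine dimension
$$D=\sum_{i=1}^m\max\{1,\ 2W_i-2\}$$
can all be divided optimally by one hyperplane. For unit weights this is the discrete ham-sandwich theorem.

No smaller dimension suffices. Place the sets consecutively on the moment curve. Use two unit weights when $W_i=1$, and otherwise the alternating weights of Section 3 with $a=W_i$. Each set then has $\delta=0$. An exact division requires one sign change in the first case, and at least $2W_i-2$ in the second, by (4).

For fixed $W$, EVEN SPLIT is NP-complete on $W$-independent sets, while on $(2W-1)$-independent sets it reduces to computing $\delta$ and is polynomial. These results meet when $W=2$. We leave open where the change occurs for $W\ge3$.
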